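# Structured Perfect Bayesian Equilibrium in Infinite Horizon Dynamic Games: Existence under Diffuse Public Shocks and Undecidability without Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic game with private Markov types and public actions, a structured perfect Bayesian equilibrium (SPBE) is a stationary equilibrium that uses the past only through the public belief. Sinha and Anastasopoulos obtained an SPBE of the infinite horizon discounted game by assuming that a certain fixed-point equation has a bounded solution. We remove this assumption when the types are exposed to a diffuse public shock, however weak. Strategies may use the current shock, and off-path beliefs are chosen together with the strategies. An exact SPBE then exists for all finite type and action sets, conditionally independent type dynamics, rewards and discount factors below one. One diffuse shock redraws each type, with small probability, from a publicly observed, uniformly random distribution. If the transition kernels are strictly positive, a weak public Gaussian signal is another. Without a shock, we prove that existence of an SPBE is $\Sigma^1_1$-complete, hence undecidable, already for three agents and discount factor $1/2$. Solvability of the original equation is at least as hard. A two-agent example illustrates the role of the shock.

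## I. Introduction

When agents hold private information that persists over time, their actions also serve as signals. Strategies and beliefs then determine each other over the whole horizon, which makes perfect Bayesian equilibria (PBE) hard to find. For teams, the common information approach of Nayyar et al. [2] replaces the public history by a belief on the current private information.

Sinha and Anastasopoulos [1] carried this idea to infinite horizon discounted games with independent Markov types. Their main result [1, Thm. 5] is conditional: if a single-shot fixed-point equation has a bounded solution, then a forward recursion produces an SPBE. They ask for a characterization of the games in which an SPBE exists. The journal version [3] adds sufficient conditions, but no general existence theorem.

In finite horizon, exact existence is known in special classes. Nayyar et al. [4] treat beliefs that do not depend on strategies. Ouyang et al. [5] treat a class with non-signaling equilibria, and conjectured existence in general. General existence is asserted in the preprint [6], but Tang et al. [7], [8] later gave games with no belief-based equilibrium, which refute the conjecture. The obstruction is that one belief may have to support two different continuations. It was seen earlier in bargaining by Fudenberg et al. [9].

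For stochastic games with an observed state, Nowak and Raghavan [10] obtained stationary equilibria with public randomization under norm-continuous transitions. Duggan [11] replaced the randomization by noise in the state. Barelli and Duggan [12] and Jaśkiewicz and Nowak [13] replaced it by one period of memory. Our existence proof borrows the fixed-point method of [10] and the purification idea of [12], [13]. Those theorems do not apply directly, because a belief moves with the conjectured strategy as well as the action, and Bayes' rule is discontinuous.

Undecidability is known for threshold problems in partially observed control [15], and for equilibria that must meet payoff constraints [16]. The question studied here has no payoff constraint.

### Contributions

We add a public shock to the model of [1], which remains a special case, and prove two theorems.

- **Existence (Theorem 6).** If the shock is diffuse, the fixed-point equation always has a bounded solution, and this solution gives an exact SPBE for every prior. Signaling is allowed, rewards are unrestricted, and the shock can be arbitrarily weak. Every game of [1] admits such a shock. Our strategies may use the current shock, and posteriors after zero-probability actions are part of the solution, whereas [1] fixes them in advance.
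- **Undecidability (Theorem 9).** In the model of [1] itself, existence of an SPBE is $\Sigma^1_1$-complete, and the hypothesis of [1, Thm. 5] is $\Sigma^1_1$-hard. So no algorithm can provide the characterization requested there. Hardness persists with public randomization, which therefore cannot replace the diffuse shock.

To our knowledge, Theorem 6 is the first exact existence theorem for infinite horizon SPBE with signaling and arbitrary rewards.

Section II sets up the model, and Section III proves three lemmas about a single period. Section IV contains the existence theorem and Section V the undecidability theorem. Section VI works out an example.

## II. Model for Dynamic Game with Public Shocks

### A. Types, Shocks and Rewards

There are $N$ agents. Agent $i$ has a finite type set $\mathcal X^i$ and a finite action set $\mathcal A^i$, and some agent has at least two types. Period $t\ge1$ runs as follows.

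1. Agent $i$ enters with a private type $S^i_t\in\mathcal X^i$. The initial types are independent, with laws $Q^i_0$.
2. Independently across agents, a pair $(Y^i_t,X^i_t)$ is drawn from $M^i(y,x\mid S^i_t)\,\lambda^i(dy)$. Everyone observes $Y_t=(Y^i_t)_i$. Only agent $i$ observes his current type $X^i_t\in\mathcal X^i$.
3. The agents simultaneously take public actions $A_t$. Agent $i$ earns $R^i(X_t,A_t)$, which he does not observe.
4. Independently across agents, $S^i_{t+1}$ is drawn from $Q^i(\cdot\mid X^i_t,A_t)$.

Here $\lambda^i$ is a probability measure on a standard Borel space $\mathcal Y^i$. The function $M^i\ge0$ is Borel, with $\sum_x\int M^i(y,x\mid s)\lambda^i(dy)=1$. Rewards are discounted by $\delta\in(0,1)$. Put
$$\lambda=\bigotimes_i\lambda^i,\qquad \mathcal P=\prod_i\Delta(\mathcal X^i),\qquad n=\sum_i|\mathcal X^i|,\qquad B=\frac{\max_{i,x,a}|R^i(x,a)|}{1-\delta}.$$

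The shock is *neutral* if $M^i(y,x\mid s)=\mathbf 1\{x=s\}$ for all $i$. It is then a public randomization device. If, in addition, each $\mathcal Y^i$ is a single point, there is *no shock* and we have the model of [1].

### B. Beliefs

We write $\pi\in\mathcal P$ for the public belief before the shock and $\rho=G(\pi,y)$ for the belief after it. With $\bar M^i(y^i\mid\pi^i)=\sum_{s,x}\pi^i(s)M^i(y^i,x\mid s)$,
$$G^i(\pi^i,y^i)(x)=\frac{\sum_s\pi^i(s)M^i(y^i,x\mid s)}{\bar M^i(y^i\mid\pi^i)}.\tag{1}$$
If the denominator vanishes, set $G^i=\pi^i$.

A *stage assessment* $\sigma=(\gamma,p)$ consists of prescriptions $\gamma^i:\mathcal X^i\to\Delta(\mathcal A^i)$ and posteriors $p^i:\mathcal A^i\to\Delta(\mathcal X^i)$. Stage assessments form a compact convex set $\mathcal S$. We call $\sigma$ *consistent* with $\rho$ if, for all $i,x,a^i$,
$$\rho^i(x)\gamma^i(a^i\mid x)=p^i[a^i](x)\sum_{x'}\rho^i(x')\gamma^i(a^i\mid x').\tag{2}$$
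After the action profile $a$, the next period starts with the belief $F(p,a)$ given by
$$F^i(p,a)(s)=\sum_x p^i[a^i](x)\,Q^i(s\mid x,a).\tag{3}$$
The update in [1] is the *passive* one, which sets $p^i[a^i]=\rho^i$ when $a^i$ has probability zero.

All values of $F$ lie in the compact set $D=\prod_iD^i$, where
$$D^i=\bigcup_a\operatorname{co}\{Q^i(\cdot\mid x,a):x\in\mathcal X^i\}.$$

### C. Diffuse Shocks

Define measures on $\Delta(\mathcal X^i)$ by
$$K^i_{s,x}(E\mid\pi^i)=\int\mathbf 1\{G^i(\pi^i,y)\in E\}\,M^i(y,x\mid s)\,\lambda^i(dy).$$
The shock is **diffuse** if $\lambda$ is atomless and every map $\pi^i\mapsto K^i_{s,x}(\cdot\mid\pi^i)$ is continuous on $D^i$ in total variation. This condition does not involve rewards, discounting or strategies.

**Lemma 1.** *Fix any $\eta\in(0,1]$. The shock is diffuse if each agent with at least two types is subject to one of the following.*

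*(a) Redraw. The kernel $Q^i$ is arbitrary, $\lambda^i$ has a Lebesgue density on $\mathcal Y^i=\Delta(\mathcal X^i)$, and*
$$M^i(y,x\mid s)=(1-\eta)\mathbf 1\{x=s\}+\eta\,y(x).$$

*(b) Gaussian signal. All entries of $Q^i$ are positive, $X^i_t=S^i_t$, and $Y^i_t$ is a standard Gaussian vector in $\mathbb R^{\mathcal X^i}$ with $\eta$ added to coordinate $S^i_t$.*

*Proof.* At least one factor of $\lambda$ is atomless, so $\lambda$ is atomless. For an agent with one type, $D^i$ is a point.

In case (a), $G^i(\pi^i,y)=(1-\eta)\pi^i+\eta y$. Thus $K^i_{s,x}(\cdot\mid\pi^i)$ is a fixed absolutely continuous measure translated by $(1-\eta)\pi^i$. Translation is continuous in $L^1$, which gives the claim.

In case (b), $G^i(\pi^i,y)(x)$ is proportional to $\pi^i(x)e^{\eta y_x}$, and $D^i$ lies in the interior of the simplex. Use log-odds relative to a fixed type $x_0$ as coordinates. The update adds the vector $\eta(y_x-y_{x_0})_{x\ne x_0}$, which is a nondegenerate Gaussian given $s$. The same translation argument applies. ∎

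## III. Single Period

### A. Stage Equilibrium

A value function is a map $V$ from beliefs to $\mathbb R^n$, with coordinates $V^i(\pi,s)$. Define
$$
\begin{aligned}
U^i_V(\rho,\sigma;x^i,a^i)=\sum_{x^{-i},a^{-i}}&\prod_{j\ne i}\rho^j(x^j)\gamma^j(a^j\mid x^j)\\
&\times\Big[R^i(x,a)+\delta\sum_sQ^i(s\mid x^i,a)V^i(F(p,a),s)\Big].
\end{aligned}\tag{4}
$$
Only the restriction of $V$ to $D$ enters (4). Let $\widehat U_V(\rho,\sigma)\in\mathbb R^n$ have coordinates $\max_{a^i}U^i_V(\rho,\sigma;x^i,a^i)$.

Let $\mathcal E_V(\rho)$ be the set of $\sigma$ that are consistent with $\rho$ and in which every $\gamma^i(\cdot\mid x^i)$ is supported on maximizers of (4). Let $\mathcal C$ be the set of continuous maps $D\to[-B,B]^n$, with the supremum norm.

**Lemma 2.** *For $W\in\mathcal C$ and $\rho\in\mathcal P$, the set $\mathcal E_W(\rho)$ is nonempty. The set $\{(W,\rho,\sigma):\sigma\in\mathcal E_W(\rho)\}$ is closed. The map $(W,\rho,\sigma)\mapsto\widehat U_W(\rho,\sigma)$ is continuous, with values in $[-B,B]^n$.*

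*Proof.* Since $p$ is a variable separate from $\gamma$, expression (4) is jointly continuous in $(W,\rho,\sigma)$. Its absolute value is at most $(1-\delta)B+\delta B$. Condition (2) is closed. This proves the last two claims.

For the first, associate with $(\gamma,p)$ all pairs $(\gamma',p')$ such that $\gamma'$ is supported on maximizers of $U_W(\rho,(\gamma,p);\cdot)$ and $(\gamma,p')$ satisfies (2). Each $p'^i[a^i]$ is either determined by Bayes' rule or unrestricted. The correspondence therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which lies in $\mathcal E_W(\rho)$. ∎

*Remark.* Lemma 2 would fail with passive updates. Suppose an agent has a safe action worth zero and a second action that type 0 never takes. Suppose type 1 gains from the second action at the unchanged belief, but loses from it once identified. Then he can neither use it nor avoid it. This is why we solve for the off-path posteriors.

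### B. Averaging over the Shock

Define a nonnegative $n\times n$ matrix $H(\pi,y)$ by
$$(H(\pi,y)w)^i(s)=\prod_{j\ne i}\bar M^j(y^j\mid\pi^j)\sum_xM^i(y^i,x\mid s)\,w^i(x).$$
Each row sum integrates to one under $\lambda$. For Borel $v:\mathcal P\to[-B,B]^n$, put
$$(\mathcal Hv)(\pi)=\int H(\pi,y)\,v(G(\pi,y))\,\lambda(dy).\tag{5}$$
If $v$ is the value after the shock, then $\mathcal Hv$ is the value before it.

**Lemma 3.** *Let the shock be diffuse. There is a probability measure $\nu$ on $\mathcal P$ such that $\mathcal Hv|_D$ belongs to $\mathcal C$ and depends only on the $\nu$-equivalence class of $v$. Give the set $\mathcal V$ of these classes the weak-star topology of $L^\infty(\nu;\mathbb R^n)$. Then $\mathcal V$ is compact, convex and metrizable, and $v\mapsto\mathcal Hv|_D$ is continuous from $\mathcal V$ to $\mathcal C$.*

*Proof.* The $(i,s)$ coordinate of (5) equals $\sum_x\int v^i(\rho,x)\,\mu_{i,s,x}(d\rho\mid\pi)$, where
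$$\mu_{i,s,x}(\cdot\mid\pi)=K^i_{s,x}(\cdot\mid\pi^i)\otimes\bigotimes_{j\ne i}\sum_{s',x'}\pi^j(s')K^j_{s',x'}(\cdot\mid\pi^j).$$
Each factor has mass at most one and is continuous in total variation on $D$. The product is therefore continuous too.

Let $\nu$ be a normalized sum, with positive summable weights, of these measures over all $i,s,x$ and a countable dense set of $\pi\in D$. By continuity, every $\mu_{i,s,x}(\cdot\mid\pi)$ with $\pi\in D$ has a $\nu$-density. This density is continuous in $\pi$ as an element of $L^1(\nu)$, which proves the first claim.

The set $\mathcal V$ is bounded, convex and weak-star closed, and $L^1(\nu)$ is separable. So $\mathcal V$ is compact and metrizable. The densities form a compact subset of $L^1(\nu)$, and a bounded weak-star convergent sequence converges uniformly on such a subset. This proves the last claim. ∎

We use three standard facts.

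- **(F1)** A continuous surjection between compact metric spaces has a Borel right inverse. This follows from [18, Thm. 18.13].
- **(F2)** Let $\Lambda$ be a measurable correspondence with nonempty compact values in a compact metric space. Let $\psi(\pi,\beta)$ be measurable in $\pi$ and continuous in $\beta$. Then the maximum and the set of maximizers of $\psi(\pi,\cdot)$ over $\Lambda(\pi)$ are measurable in $\pi$ [18, Thm. 18.19].
- **(F3)** An atomless standard Borel probability space is Borel isomorphic to $[0,1]$ with Lebesgue measure [19, Thm. 17.41].

The next lemma is a known form of Lyapunov's theorem with a parameter; see Mertens [14]. We include a proof based on the extreme point argument of Lindenstrauss [20].

**Lemma 4.** *Let $\lambda$ be atomless. Let $\varphi_0,\dots,\varphi_n$ be Borel maps of $(\pi,y)$ into $\mathbb R^n$ that are integrable in $y$. Let $\alpha_0,\dots,\alpha_n\ge0$ be Borel functions of $(\pi,y)$ with sum one. There is a Borel index $k(\pi,y)$ such that, for every $\pi$,*
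$$\int\varphi_{k(\pi,y)}(\pi,y)\,\lambda(dy)=\int\sum_k\alpha_k(\pi,y)\varphi_k(\pi,y)\,\lambda(dy).$$

*Proof.* By (F3), take $\lambda$ to be Lebesgue measure on $[0,1]$. The classes of measurable maps $\beta:[0,1]\to\Delta(\{0,\dots,n\})$ form a weak-star compact metrizable set. The function
$$\Psi(\pi,\beta)=\int\sum_k\big(\beta_k(y)-\alpha_k(\pi,y)\big)\varphi_k(\pi,y)\,dy$$
is Borel in $\pi$, and continuous and affine in $\beta$. Its zero set $\Lambda_0(\pi)$ contains $\alpha(\pi,\cdot)$. By (F2) applied to $-\|\Psi\|$, the correspondence $\Lambda_0$ is measurable.

List the functionals $\beta\mapsto\int_I\beta_k$, for dyadic intervals $I$ and all $k$, as $\ell_1,\ell_2,\dots$. Let $\Lambda_m(\pi)$ be the set of maximizers of $\ell_m$ over $\Lambda_{m-1}(\pi)$. These nested compact sets meet in a single point $\beta^\pi$. By (F2), each $\ell_m(\beta^\pi)$ is Borel in $\pi$. If $\beta^\pi$ is the midpoint of two points of $\Lambda_0(\pi)$, both lie in every $\Lambda_m(\pi)$. So $\beta^\pi$ is an extreme point of $\Lambda_0(\pi)$.

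Suppose $\beta^\pi$ is not almost everywhere a vertex of the simplex. Then there are $k\ne l$ and $\epsilon>0$ with $\beta^\pi_k,\beta^\pi_l\ge\epsilon$ on a set $E$ of positive measure. Split $E$ into $n+1$ pieces of positive measure. By linear algebra there is a nonzero function $h$, constant on each piece and zero off $E$, with $|h|\le\epsilon$ and $\int h(\varphi_k-\varphi_l)=0$. Moving mass $\pm h$ between coordinates $k$ and $l$ stays within $\Lambda_0(\pi)$. This contradicts extremality.

The dyadic averages of $\beta^\pi$ are jointly Borel in $(\pi,y)$. For each $\pi$ they converge to $\beta^\pi(y)$ for almost every $y$. Set $k(\pi,y)=k$ if they converge to vertex $k$, and $k(\pi,y)=0$ otherwise. ∎

## IV. SPBE in Infinite Horizon

### A. Structured Equilibrium

A *generating function* is a Borel map $(\pi,y)\mapsto\theta[\pi,y]\in\mathcal S$ such that $\theta[\pi,y]$ is consistent with $G(\pi,y)$. Starting from $\pi_1=Q_0$, it defines the forward recursion
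$$\rho_t=G(\pi_t,y_t),\qquad\sigma_t=(\gamma_t,p_t)=\theta[\pi_t,y_t],\qquad\pi_{t+1}=F(p_t,a_t).\tag{6}$$
Agent $i$ plays $\gamma^i_t(\cdot\mid x^i_t)$. His strategy is stationary, and depends only on $\pi_t$ and his current observation $(y_t,x^i_t)$.

The beliefs in (6) are common and independent across agents. They follow Bayes' rule whenever it applies, also after deviations. The posterior on an agent does not depend on the simultaneous actions of others. These are the consistency requirements of [21, Sec. 8.2] used in [1].

We say that $\theta$ gives an **SPBE** if sequential rationality also holds. That is, at every private history, with $X^{-i}_t$ distributed as $\rho^{-i}_t$, agent $i$ cannot increase his expected discounted reward by any history-dependent strategy.

A belief is *reachable* if it equals $\pi_t$ after some public history, on or off the equilibrium path. Let $V^i_\theta(\pi,s)$ be agent $i$'s expected discounted reward when everyone follows $\theta$ from belief $\pi$, he enters with type $s$, and the other types have law $\pi^{-i}$.

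### B. Fixed Point Equation

The equation for $(\theta,V)$ at a belief $\pi$ is
$$\theta[\pi,y]\in\mathcal E_V(G(\pi,y))\quad\text{for all }y,\tag{7a}$$
$$V(\pi)=\int H(\pi,y)\,\widehat U_V\big(G(\pi,y),\theta[\pi,y]\big)\,\lambda(dy).\tag{7b}$$
With no shock and passive updates, (7) on all of $\mathcal P$ is the fixed-point equation of [1]. The next lemma adapts the verification theorem of [1] and its converse in [3].

**Lemma 5.** *For any shock, a generating function $\theta$ gives an SPBE if and only if some bounded Borel $V$ satisfies (7) at every reachable belief. In that case one can take $V=V_\theta$.*

*Proof.* Fix agent $i$, a history at time $t$ and any strategy for him. Let the others follow $\theta$. We claim that for $\tau\ge t$, given his information, $X^{-i}_\tau$ has law $\rho^{-i}_\tau$ before the actions, and $S^{-i}_{\tau+1}$ has law $\pi^{-i}_{\tau+1}$ before the next shock.

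The first statement holds at $\tau=t$ by definition. Suppose it holds at $\tau$. Each $a^j_\tau$ with $j\ne i$ is drawn independently from $\gamma^j_\tau(\cdot\mid X^j_\tau)$, and almost surely has positive probability. Agent $i$'s own action and next type reveal nothing further. By (2), the conditional law of $X^{-i}_\tau$ becomes $\prod_{j\ne i}p^j_\tau[a^j_\tau]$. The independent transitions turn this into $\pi^{-i}_{\tau+1}$, and the independent shocks turn that into $\rho^{-i}_{\tau+1}$. The claim follows by induction.

Assume (7), and let $w_\tau$ be the $(i,X^i_\tau)$ coordinate of $\widehat U_V(\rho_\tau,\sigma_\tau)$. By the claim and (7b), his expectation of $w_{\tau+1}$ just before the shock is $V^i(\pi_{\tau+1},S^i_{\tau+1})$. Given his private history $h^i_\tau$ and his action, it follows that
$$\mathbb E\big[R^i(X_\tau,A_\tau)+\delta w_{\tau+1}\mid h^i_\tau,a^i_\tau\big]=U^i_V(\rho_\tau,\sigma_\tau;X^i_\tau,a^i_\tau)\le w_\tau .$$
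By (7a), equality holds if he follows $\theta$. We iterate this and use the boundedness of $w_\tau$. Every strategy earns at most $w_t$, and following $\theta$ earns exactly $w_t$.

Conversely, the claim shows that $U^i_{V_\theta}$ is the reward from playing $a^i$ once and then following $\theta$. Its average under $\gamma^i$ is the reward from following $\theta$ throughout. Sequential rationality therefore gives (7a), and averaging over the shock gives (7b). ∎

With no shock, only countably many beliefs are reachable. Measurability is then immaterial, since $\theta$ and $V$ can be redefined elsewhere.

### C. Existence Result

**Theorem 6.** *In the model of Section II, let the shock be diffuse. For all rewards and every $\delta\in(0,1)$, there are a generating function $\theta$ and a Borel function $V:\mathcal P\to[-B,B]^n$, continuous on $D$, that satisfy (7) at every $\pi\in\mathcal P$. This $\theta$ gives an SPBE for every prior.*

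*Proof.* We first solve a convexified equation, and then use the shock to undo the convexification.

*Part 1.* For $W\in\mathcal C$, let
$$N_W(\rho)=\{\widehat U_W(\rho,\sigma):\sigma\in\mathcal E_W(\rho)\}.$$
By Lemma 2 these sets are nonempty, and $N_W$ has a compact graph. By (F1) it has a Borel selection. With $\nu$ and $\mathcal V$ from Lemma 3, define
$$\Phi(v)=\{v'\in\mathcal V:\ v'(\rho)\in\operatorname{co}N_{\mathcal Hv|_D}(\rho)\ \text{ for }\nu\text{-almost every }\rho\}.$$
The values of $\Phi$ are nonempty and convex.

To see that its graph is closed, let $v_l\to v$ and $v'_l\to v'$, with $v'_l\in\Phi(v_l)$. By Lemma 3, $W_l=\mathcal Hv_l|_D$ converges uniformly to $W=\mathcal Hv|_D$. For $c\in\mathbb Q^n$ put
$$h_c(\rho)=\max\{c\cdot w:w\in N_W(\rho)\},$$
which is upper semicontinuous. Lemma 2 and compactness of $\mathcal S$ give
$$\limsup_l\ \max\{c\cdot w:w\in N_{W_l}(\rho)\}\le h_c(\rho).$$
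By Fatou's lemma, for every Borel set $E$,
$$\int_Ec\cdot v'\,d\nu=\lim_l\int_Ec\cdot v'_l\,d\nu\le\int_Eh_c\,d\nu .$$
Hence, for almost every $\rho$, we have $c\cdot v'(\rho)\le h_c(\rho)$ for all $c\in\mathbb Q^n$. By separation, $v'(\rho)$ lies in the compact convex set $\operatorname{co}N_W(\rho)$.

The Kakutani–Fan–Glicksberg theorem now gives $v\in\Phi(v)$. Put $W=\mathcal Hv|_D$. On a Borel $\nu$-null set, replace $v$ by a Borel selection of $N_W$, so that $v(\rho)\in\operatorname{co}N_W(\rho)$ for every $\rho$. This does not change $W$.

*Part 2.* The tuples $(\rho,\alpha,\sigma_0,\dots,\sigma_n)$ with $\alpha\in\Delta(\{0,\dots,n\})$ and all $\sigma_k\in\mathcal E_W(\rho)$ form a compact set. Map each tuple to $(\rho,\sum_k\alpha_k\widehat U_W(\rho,\sigma_k))$. This map is continuous, and by Carathéodory's theorem it is onto the graph of $\operatorname{co}N_W$. By (F1) there are Borel maps $\alpha_k(\rho)$ and $\sigma_k(\rho)\in\mathcal E_W(\rho)$ with
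$$v(\rho)=\sum_{k=0}^n\alpha_k(\rho)\,\widehat U_W(\rho,\sigma_k(\rho)).\tag{8}$$

Apply Lemma 4 with weights $\alpha_k(\rho)$ and
$$\varphi_k(\pi,y)=H(\pi,y)\,\widehat U_W(\rho,\sigma_k(\rho)),\qquad\text{where }\rho=G(\pi,y).$$
On all of $\mathcal P$, define
$$\theta[\pi,y]=\sigma_{k(\pi,y)}(G(\pi,y)),\qquad V=\mathcal Hv .$$
Since $V=W$ on $D$, we have $U_V=U_W$, so (7a) holds. By Lemma 4 and (8), the right side of (7b) equals $(\mathcal Hv)(\pi)=V(\pi)$. Lemma 5 completes the proof. ∎

*Remark.* The current shock enters $\theta$ only through the updated belief $\rho_t$ and an index with $n+1$ possible values.

## V. Undecidability without Shocks

We now show that SPBE of the unperturbed game can encode systems of constraints on unknown functions. An informed agent mixes so as to hold the belief at another agent's point of indifference, as in [22] and the counterexamples of [7], [8]. Stationarity forces the same continuation value at every visit to that belief. We use this to impose infinitely many constraints in one finite game. Section VI shows the mechanism in a small case.

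### A. Systems of Tests

Fix a finite set $Z$, a rational row vector $r_0\in\Delta(Z)$, and a finite set $\mathcal T$ of rational stochastic matrices on $Z$ that includes the identity. The *orbit* $O$ consists of all products $r_0T_1\cdots T_l$ with factors in $\mathcal T$.

The unknowns are functions $f_1,\dots,f_J:\Delta(Z)\to(-1,1)$. It matters that the interval is open. A *form* is an expression with rational coefficients
$$L(r)=\sum_zr(z)b(z)+\sum_{j,T}c_{j,T}\,f_j(rT).$$
A *test* is a nonempty finite set of forms. It is *passed at $r$* if $0$ lies in the convex hull of their values at $r$. A *system* is a finite list of tests. The clause "$L_1\le0$ or $\dots$ or $L_l\le0$" is expressed by the test $\{L_1,\dots,L_l,1\}$.

We normalize systems in three ways.

- All $c_{j,T}$ are nonnegative. To arrange this, add unknowns $f'_j$ and tests $\{f_j(r)+f'_j(r)\}$, and write $f'_j$ in place of $-f_j$.
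- After scaling, every form has $|b|\le1$ and $\sum_{j,T}c_{j,T}\le1$.
- One of the tests is $\{0\}$.

These changes preserve solvability on $O$, and Borel solvability on $\Delta(Z)$.

### B. The Game of a System

There are three agents, and $\delta=1/2$.

- The *sender* has type $x^1\in\{0,1\}$ and plays *in* or *out*.
- The *receiver* has type $x^2\in\{0,1\}$. His action lists a guess $e\in\{0,1\}$, a move $w$ (a matrix in $\mathcal T$ or a test index), and one form $L_k$ from each test $k$. We fix two distinct actions $a^\circ,a^\bullet$ of his.
- The *keeper* has type $(m,z)$, where $z\in Z$ and $m$ is one of the modes in the table below. He announces a mode, and earns $1$ if it equals $m$ and $0$ otherwise.

The remaining rewards and transitions depend on the *announced* mode. Unless the table says otherwise, the sender and receiver earn $0$, their next types are drawn uniformly, and $z$ is kept.

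| Announced mode | Rewards and type changes | Next mode |
|---|---|---|
| walk | The next $x^1$ is $1$ with probability $2/3$. If $w=T$, then $z$ moves by $T$. | walk if $w\in\mathcal T$; $\mathrm{test}_k$ if $w=k$ |
| $\mathrm{test}_k$, sender plays *in* | $x^1$ is kept, and $z$ is redrawn from $r_0$. | guess |
| $\mathrm{test}_k$, sender plays *out* | The sender earns $b(z)/8-\mathbf 1\{x^1=0\}$. Here $b,c$ are the coefficients of $L_k$. | $\mathrm{call}_{j,T}$ with probability $c_{j,T}$; otherwise stop |
| $\mathrm{call}_{j,T}$ | $z$ moves by $T$. | $\mathrm{read}_j$ |
| $\mathrm{read}_j$ | If the receiver plays $a^\circ$, then $x^2$ is kept and $z$ is redrawn from $r_0$. | guess after $a^\circ$; otherwise stop |
| guess | The sender earns $1-2e$, and the receiver earns $e(2x^1-1)$. | stop |
| stop | Defaults apply. | stop |

All draws are independent. Each transition depends only on the agent's own type and the action profile, so this is a game of the kind studied in [1].

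Write $\langle m,r,u,q\rangle$ for the belief under which the mode is surely $m$, the law of $z$ is $r$, $\mathbb P(x^1=1)=u$ and $\mathbb P(x^2=1)=q$. The prior is $\langle\mathrm{walk},r_0,\frac23,\frac12\rangle$.

### C. Relation between the Game and the System

**Lemma 7.** *If the game has an SPBE under a neutral shock, then some $f$ passes every test at every $r\in O$.*

*Proof.* We use (7) with $V=V_\theta$ at reachable beliefs. The keeper can secure his largest possible reward, so he always announces the true mode. At beliefs concentrated on the mode stop, the other two agents therefore have value $0$.

*Guess.* At $\langle\mathrm{guess},r_0,u,q\rangle$, the receiver expects $e(2u-1)$ and nothing afterwards. Both sender types have the same value $\kappa(u,q)=\mathbb E[1-2e]\in[-1,1]$. It equals $1$ if $u<\frac12$ and $-1$ if $u>\frac12$.

*Read.* At $\langle\mathrm{read}_j,r,\frac12,\frac12\rangle$, let $P_y$ be the probability of $a^\circ$ given the shock $y$. Let $q_y$ be the posterior probability of $x^2=1$ after $a^\circ$. The sender's value is $f_j(r)/2$, where we define
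$$f_j(r)=\int P_y\,\kappa(\tfrac12,q_y)\,\lambda(dy)\in[-1,1].\tag{9}$$
If this belief is not reachable, set $f_j(r)=0$.

*Test.* For $r\in O$, every belief $\langle\mathrm{test}_k,r,\frac23,\frac12\rangle$ is reachable through the mode walk. Off-path posteriors play no role in this, since $x^1$ and $x^2$ are redrawn there. Fix such a belief and a shock $y$. Let $\bar L$ be the mean of $L_k(r)$ under the receiver's mixed action, so that $|\bar L|\le2$.

After *out*, the keeper reveals the new mode in the next period. That mode is independent of $z$. So, with probability $c_{j,T}$, the belief two periods after the test is $\langle\mathrm{read}_j,rT,\frac12,\frac12\rangle$. The sender's two actions are therefore worth
$$\text{out: }\ \bar L/8-\mathbf 1\{x^1=0\},\qquad\quad\text{in: }\ \kappa(u',\tfrac12)/2,\tag{10}$$
where $u'$ is the posterior probability of $x^1=1$ after *in*.

Type 0 strictly prefers *in*. If type 1 plays *in* with probability $\alpha$, then $u'=2\alpha/(1+2\alpha)$. For him, *out* is worth between $-\frac14$ and $\frac14$. If $\alpha>\frac12$, then *in* is worth $-\frac12$, which forces $\alpha=0$. If $\alpha<\frac12$, it is worth $\frac12$, which forces $\alpha=1$. Hence $\alpha=u'=\frac12$, and indifference gives
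$$\bar L=4\kappa(\tfrac12,\tfrac12).$$

The right side does not depend on $k$ or $r$. The test $\{0\}$ shows that it is zero. So $\bar L=0$ for every test and every $r\in O$.

Finally, $P_y=1$ implies $q_y=\frac12$, and the integrand in (9) is then zero. The integrand thus always lies in $(-1,1)$, and so does $f_j(r)$. ∎

**Lemma 8.** *If a Borel $f$ passes every test at every $r\in\Delta(Z)$, then the fixed-point equation of [1] for this game has a bounded Borel solution.*

*Proof.* Take any $\pi\in\mathcal P$. Let $u=\pi^1(1)$ and $q=\pi^2(1)$. For a mode $m$ of positive probability, let $r_m$ be the conditional law of $z$. With $\operatorname{sgn}0=0$, put
$$\kappa(u,q)=\begin{cases}\operatorname{sgn}(1-2u),&u\ne\frac12,\\ \operatorname{sgn}(2q-1),&u=\frac12.\end{cases}$$
Define $\theta[\pi]$ by the following prescriptions, with passive updates.

- The keeper announces the true mode.
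- Sender type 0 plays *in*. Type 1 plays *in* surely if $u\le\frac12$, and with probability $(1-u)/u$ otherwise. The posterior after *in* is $u'=\min\{u,\frac12\}$ if $u<1$, and $u'=1$ if $u=1$.
- If the mode is surely $\mathrm{read}_j$, let $\phi=f_j(r_{\mathrm{read}_j})$. The receiver plays $a^\circ$ with probability $|\phi|+(2x^2-1)\phi(1-|\phi|)$, which lies in $[0,1]$. Otherwise he plays $a^\bullet$.
- At all other beliefs the receiver ignores his type. He draws $e$ so that $\mathbb E[1-2e]=\kappa(u,q)$. For each mode $\mathrm{test}_k$ of positive probability, he independently draws $L_k$ so that $L_k(r_{\mathrm{test}_k})$ has mean zero. His other choices are fixed.

The draw of $L_k$ is possible because the test is passed. It can be made Borel by mixing the first form of smallest value with the first form of largest value. Let $V=V_\theta$, which is bounded and Borel. It suffices to check (7a), since (7b) then follows.

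*Values.* The keeper's value is always $2$. The other two values are $0$ when the mode is surely stop. At $\langle\mathrm{guess},r_0,u,q\rangle$, the sender's value is $\kappa(u,q)$ and the receiver's is $\max\{0,2u-1\}$.

At $\langle\mathrm{read}_j,r,\frac12,\frac12\rangle$, the action $a^\circ$ has probability $|\phi|$. If $\phi\ne0$, the posterior after it is $\frac12+\frac12(1-|\phi|)\operatorname{sgn}\phi$. Since $|\phi|<1$, the sender's value is $\phi/2=f_j(r)/2$. The receiver's value is $0$ there, and hence also after *out* at a test.

The receiver's value is also $0$ at $\langle\mathrm{test}_k,r,\frac23,\frac12\rangle$ and $\langle\mathrm{walk},r,\frac23,\frac12\rangle$, because from these beliefs the mode guess is entered only with $u=\frac12$.

*Optimality.* The keeper's prescription is clearly optimal. For the other two agents, (4) is an average over the mode $m$, and the announcement of $m$ updates the law of $z$ to $r_m$. We can therefore check each mode separately.

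The sender's action matters only in test modes. There (10) applies with $\bar L=0$. Type 0 prefers *in*. For type 1, *out* is worth $0$. The action *in* is worth $\frac12$ if $u<\frac12$, zero if $\frac12\le u<1$, and $-\frac12$ if $u=1$. His prescription is optimal in all three cases.

The receiver's continuation value is $\max\{0,2u'-1\}$ after *in* at a test, and $0$ in every other case. It never depends on his own action. His current reward is nonzero only in the mode guess. Whenever that mode has positive probability, his prescription maximizes $e(2u-1)$. ∎

### D. Undecidability Result

A decision problem is $\Sigma^1_1$ if it asks for a set of integers satisfying an arithmetical condition. A $\Sigma^1_1$-hard problem lies outside the arithmetical hierarchy. In particular, neither its positive nor its negative instances can be listed by an algorithm.

We use Harel's theorem [17] that the following *recurring tiling problem* is $\Sigma^1_1$-complete. The input is a finite set of tiles, lists of forbidden horizontal and vertical pairs, and a tile $\omega_0$. The question is whether $\mathbb N^2$ can be tiled without forbidden pairs so that $\omega_0$ occurs infinitely often in the column $\{0\}\times\mathbb N$.

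**Theorem 9.** *For games with three agents, $\delta=1/2$ and rational data, each of the following properties is $\Sigma^1_1$-hard.*

1. *The fixed-point equation of [1] has a bounded Borel solution.*
2. *That equation has a bounded solution, which is the hypothesis of [1, Thm. 5].*
3. *The game with no shock has an SPBE from its given prior.*
4. *The game with a uniform public randomization device has an SPBE from its given prior.*

*Property 3 is $\Sigma^1_1$-complete.*

*Proof.* By Lemma 5 and the comment after it, each property implies the next. For hardness, we compute from a tiling instance a game in which a recurring tiling gives property 1, and property 4 gives a recurring tiling.

*Part 1: the system.* Let $Z=\{0,1\}^2$, and let $\xi(r)$ and $\zeta(r)$ be the means of the two bits. The matrix $T_1$ sets the first bit to $0$ with probability $\frac12$, and $T_2$ does the same to the second bit. The matrix $T_3$ sets the first bit to $1$. Let $\mathcal T$ consist of these and the identity, and let $r_0$ be the point mass at $(1,1)$.

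The orbit consists of the product laws $r_{a,b}$ with means $2^{-a}$ and $2^{-b}$, for $a,b\in\mathbb N$. The matrices $T_1,T_2,T_3$ send $(a,b)$ to $(a+1,b)$, $(a,b+1)$ and $(0,b)$ respectively.

Take an unknown $f_\omega$ for each tile $\omega$, and one more unknown $f_*$. Write $g=1+f_*$, so that $0<g<2$. We impose the following clauses, adding to each the alternatives $\xi(r)\le0$ and $\zeta(r)\le0$.

- **(C1)** $f_\omega(r)\ge\frac12$ for some tile $\omega$.
- **(C2)** $f_\omega(r)\le0$ or $f_{\omega'}(rT_1)\le0$, for each forbidden horizontal pair $(\omega,\omega')$. The same holds with $T_2$ for vertical pairs.
- **(C3)** $f_{\omega_0}(rT_3)\ge\frac12$ or $g(rT_2)\ge2g(r)$.

Normalize this system and form its game.

*Part 2: the two implications.* Suppose a recurring tiling exists. Let $d(b)$ be the least $d\ge0$ such that $\omega_0$ is placed at $(0,b+d)$. For $r$ with $\xi(r),\zeta(r)>0$, put
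$$a=\lfloor-\log_2\xi(r)\rfloor,\qquad b=\lfloor-\log_2\zeta(r)\rfloor.$$
Set $f_\omega(r)=\frac12$ if $\omega$ is placed at $(a,b)$, and $f_\omega(r)=0$ otherwise. Set $g(r)=2^{-d(b)}$. At all remaining $r$, set every unknown to $0$. These Borel functions satisfy every clause on $\Delta(Z)$. Lemma 8 gives property 1.

Suppose property 4 holds. By Lemma 7, the clauses can be satisfied on $O$, where the two added alternatives are false. At $(a,b)$ place a tile with $f_\omega(r_{a,b})\ge\frac12$, choosing $\omega_0$ whenever possible. By (C1) and (C2), this is a valid tiling. If $\omega_0$ were absent from $(0,b)$ for all large $b$, then (C3) would make $g(r_{0,b})$ at least double at every later step. This contradicts $0<g<2$.

*Part 3: the upper bound.* By Lemma 5, property 3 holds exactly when each finite action sequence $h$ can be assigned a triple $(\pi_h,\sigma_h,v_h)\in\mathcal P\times\mathcal S\times[-B,B]^n$ such that:

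- the beliefs follow (6) from the prior;
- (7) holds at $h$, with $v_h$ and $v_{ha}$ in place of $V(\pi_h)$ and $V(F(p_h,a))$;
- $\pi_h=\pi_{h'}$ implies $(\sigma_h,v_h)=(\sigma_{h'},v_{h'})$.

These countably many real numbers can be coded by one set of integers. The requirements form a computable list of Boolean combinations of rational polynomial inequalities, so they are arithmetical in the code. Hence property 3 is $\Sigma^1_1$. ∎

## VI. A Concrete Example

This example shows how a diffuse shock restores existence, and that a redraw shock with an atom may fail to do so.

A sender has type $x\in\{0,1\}$ and plays *in* or *out*. A receiver plays $e\in\{0,1\}$. The receiver's type is a mode, which begins at start and moves deterministically with the actions. Fix distinct $c_1,c_2\in(-1,1)$.

- At start, the sender's action selects $\mathrm{test}_1$ or $\mathrm{test}_2$, and his next type is $1$ with probability $\frac23$.
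- At $\mathrm{test}_k$, *out* pays $\delta c_k$ to type 1 and $-2$ to type 0, and leads to stop. The action *in* leads to guess.
- At guess, the sender earns $1-2e$ and the receiver earns $e(2x-1)$. The mode then moves to stop and stays there.

All other rewards are zero. To make the sender's kernel depend on actions alone, the receiver also announces whether the mode is start. A false announcement costs him $3$, so he never makes one. The sender's type is drawn as above after the announcement "start", and is kept otherwise.

Apply the redraw shock to the sender, with $0<\eta\le\frac1{10}$. Let $y\in[0,1]$ be the probability that a redraw gives type 1, and allow any law $\lambda$ for $y$.

Suppose guess is entered with belief $u$ on type 1. The receiver then holds the belief $(1-\eta)u+\eta y$. He plays $e=0$ when $y$ is below the threshold
$$\bar y(u)=\frac{\frac12-(1-\eta)u}{\eta},$$
and $e=1$ when $y$ is above it. The sender's value $\kappa(u)$ therefore satisfies
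$$2\lambda\{y<\bar y(u)\}-1\le\kappa(u)\le2\lambda\{y\le\bar y(u)\}-1.\tag{11}$$
At a test, the belief after the shock is some $\rho\ge\frac35$, and type 0 always plays *in*.

*A law with an atom.* Let $\lambda$ have an atom at $y_0$. Choose $c_1,c_2$ strictly between $2\lambda\{y<y_0\}-1$ and $2\lambda\{y\le y_0\}-1$. Define $u^*$ by $\bar y(u^*)=y_0$, so that $\frac49\le u^*\le\frac59<\rho$.

Consider an SPBE, and let $u$ be the posterior after *in* at $\mathrm{test}_k$. If $u>u^*$, then (11) gives $\kappa(u)<c_k$. Type 1 plays *out*, so $u=0$, a contradiction. If $u<u^*$, then $\kappa(u)>c_k$. Type 1 plays *in*, so $u=\rho$, again a contradiction. Hence $u=u^*$, type 1 mixes, and $\kappa(u^*)=c_k$. This cannot hold for both values of $k$, so no SPBE exists.

*The uniform law.* If $\lambda$ is uniform, then $\kappa(u)=(1-\eta)(1-2u)/\eta$ wherever this number lies in $[-1,1]$. Put
$$u_k=\frac12-\frac{\eta c_k}{2(1-\eta)}.$$
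At $\mathrm{test}_k$, let type 1 play *in* with probability $u_k(1-\rho)/(\rho(1-u_k))$. The posterior is $u_k$, and he is indifferent because $\kappa(u_k)=c_k$. At start, let the sender select the test with the larger $c_k$. With passive updates, this is an SPBE for any $c_1,c_2$. The two tests now lead to beliefs that differ by an amount of order $\eta$, and this small difference supports the two different continuation values.

## VII. Conclusion

Under a diffuse public shock of any strength, the solvability assumption of [1] can be dropped, provided strategies may use the current shock and off-path posteriors are chosen as part of the solution. The resulting equilibrium is exact and stationary, and it remembers the past only through the public belief. In the unperturbed model, neither that assumption nor the existence of an SPBE can be decided by an algorithm.

We have not settled whether, under a diffuse shock, the prescriptions can always be made to depend on the updated belief alone. The case of redraw laws that are atomless but have no density is also left open.
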